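# Conditional expected shortfall with a functional covariate: which almost complete rates can be attained simultaneously

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of the expected shortfall at a fixed value of a functional covariate, from strongly mixing data with two conditional moments. The models are indexed by a Hölder smoothness, an arithmetic mixing rate and a joint small ball exponent. The small ball function is known up to a constant factor. For any finite family of such models, a single estimator attains prescribed nonincreasing almost complete rates, uniformly on each model, if and only if an explicit inequality holds for each pair of models. When the small ball function varies rapidly and the joint exponent is below one, the criterion gives the exact constant, even where dependence dominates. Adapting to the smoothness alone or to the dependence alone costs nothing in rate, whereas adapting to both can cost a power of the sample size. The upper bounds use a block version of the estimator of Ferraty and Quintela-del-Río. The original estimator is asymptotically normal under uniform integrability and negligible local dependence, but it need not be almost completely consistent.

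**Key words:** adaptive estimation; almost complete convergence; conditional expected shortfall; conditional value-at-risk; exact constant; functional covariate; strong mixing.

## 1 Introduction

Capital requirements are computed from the upper tail of a loss distribution. The Value-at-Risk (VaR) is the loss exceeded with a given probability $p$, and the expected shortfall (ES) is the mean loss beyond it. When market information is available, their conditional versions (CVaR and CES) are the relevant quantities.

For a finite-dimensional predictor, kernel estimators of the CES were studied by Cai and Wang (2008), Kato (2012) and Olma (2021). Ferraty and Quintela-del-Río (2016), hereafter FQ, considered a predictor in a semi-metric space, such as a past return curve, and stated an almost complete rate under arithmetic mixing. Later functional work covers an expectile-based shortfall (Almanjahie et al., 2025) and extreme levels in a location-scale model (Chaouch and Bouchentouf, 2026). Matsuoka and Torrent (2026) give almost complete rates for functional regression, assuming all conditional moments and a mixing exponent above 3. Block methods were used by Bartl and Eckstein (2024) for the unconditional ES, and by Lovas and Tukora (2026) for regression and unconditional risk measures under strong mixing. Lower bounds for functional regression with independent data appear in Mas (2012) and Meister (2016).

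In practice neither the smoothness nor the strength of the dependence is known. We therefore ask which almost complete accuracies one estimator can guarantee over several models at once. Theorem 3.2 answers this for finite families of models with two conditional moments and a small ball function of known order. For a single model it gives the minimax rate. For several models it reveals an obstruction: a rough CES under independence can be confused with a smooth CES whose large losses come in rare clusters. We know of no earlier characterization of this kind for mixing data.

Several ideas are borrowed.

- Adaptation was described through a modulus between pairs of classes by Cai and Low (2005), for linear functionals in Gaussian noise. This is the closest precedent for the form of our criterion.
- Intersecting intervals across bandwidths goes back to Lepskii (1990) and Goldenshluger and Nemirovski (1997).
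- Optimal weights and exact constants follow Donoho (1994) and Korostelev (1996).
- For a mean of independent variables, see Catoni (2012) and Minsker (2023) on the constant $\sqrt2$, and Devroye et al. (2016) on lower bounds from unseen outliers.
- Our trimming rule uses the resilience argument of Steinhardt et al. (2018). Our expansion of characteristic functions is a dependent Lindeberg argument, as in Bardet et al. (2008).

Section 2 defines the estimators and Section 3 states the main results. Section 4 treats the asymptotic normality left open by FQ, and explains why their estimator has to be modified. Section 5 gives examples and Section 6 concludes. The proofs are in the Appendix.

## 2 Block kernel estimation of CVaR and CES

Let $(\mathcal X_i,Y_i)$ be identically distributed copies of $(\mathcal X,Y)$, with $\mathcal X$ in a semi-metric space $(\mathcal F,d)$ and $Y$ real. Fix $\chi\in\mathcal F$ and $p\in(0,1)$, and put $D_i=d(\mathcal X_i,\chi)$. We identify a law with its distribution function. For a law $Q$ with finite mean, $\mathrm{VaR}(Q)$ is its lower $(1-p)$-quantile, and

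$$\mathrm{ES}(Q)=\min_t\int\xi_t\,dQ,\qquad \xi_t(y)=t+p^{-1}(y-t)_+ .\tag{1}$$

The minimum is attained at $\mathrm{VaR}(Q)$, and it is the usual tail mean when $Q$ has no atom there (Rockafellar and Uryasev, 2002). Let $\nu_p(x)$ and $\mu_p(x)$ be the VaR and ES of the conditional law $F(\cdot|x)$. Write

$$\nu=\nu_p(\chi),\qquad\mu=\mu_p(\chi),\qquad\sigma^2=\mathrm{Var}(\xi_\nu(Y)\mid\mathcal X=\chi).$$

Let $w_i=K(D_i/h)$, where $0\le K\le 1_{[0,1]}$ and $K$ may depend on $n$. Let $H$ be the distribution function of a symmetric density on $[-1,1]$. For a set $I$ of consecutive indices, put

$$\widehat F_I(y)=\sum_{i\in I}w_iH\Big(\frac{y-Y_i}{g}\Big)\Big/\sum_{i\in I}w_i,\qquad \widehat\nu_I=\mathrm{VaR}(\widehat F_I),\qquad\widehat\mu_I=\mathrm{ES}(\widehat F_I).$$

The value $g=0$ means no smoothing in $y$. Both estimates are $0$ if the denominator vanishes. The choice $I=\{1,\dots,n\}$ gives the estimators $\widehat\nu,\widehat\mu$ of FQ.

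Now let $k=\lceil\log n\rceil$ and $m=\lfloor n/k\rfloor-\lceil\sqrt n\rceil$, so that $m\sim n/\log n$. Compute $\widehat\nu_b$ and $\widehat\mu_b$ on the blocks $(b-1)\lfloor n/k\rfloor+\{1,\dots,m\}$, for $b=1,\dots,k$. All medians below are lower medians. The CVaR estimator $\widetilde\nu$ is the median of the $\widehat\nu_b$.

For the CES, let $\bar\mu$ be the median of the $\widehat\mu_b$, let $e_b=\widehat\mu_b-\bar\mu$, and let $\widehat s$ be the median of the $|e_b|$. Order the blocks by increasing $|e_b|$, breaking ties by index. Keep the longest initial list $\mathcal K$ such that $\sum_{\mathcal K}e_b^2\le10^5k\widehat s^{\,2}$, and set

$$\widetilde\mu=\bar\mu+\frac1k\sum_{b\in\mathcal K}e_b .\tag{2}$$

The constant $10^5$ has not been optimized.

## 3 Almost complete properties

Let $\alpha(l)$ be a nonincreasing upper bound for the strong mixing coefficients. We call a sequence of events *negligible* if their probabilities are $O(n^{-1-c}+\alpha(\lfloor cn\rfloor))$ for some $c>0$. Under (A1) below these probabilities are summable, so a bound that holds outside negligible events is almost complete (a.co.).

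Let $N_\chi$ be a neighborhood of $\chi$, and let $A\ge1$. The law of the process may depend on $n$, provided that $\alpha$, $N_\chi$ and the constants in the assumptions do not.

*Dependence and moments.*

**(A1)** $\sum_l\alpha(l)<\infty$.

**(A2)** For some $q\ge2$, $E(|Y|^q\mid\mathcal X=x)\le A$ on $N_\chi$.

*Regularity of the conditional law.*

**(A3)** For some $j\ge1$ and all $|y-\nu|\le1/A$,
$$A^{-1}|y-\nu|^j\le|F(y|\chi)-(1-p)|\le A|y-\nu|.$$

**(A4)** For some $L,\beta>0$ and all $x\in N_\chi$,
$$|\mu_p(x)-\mu|\le Ld(x,\chi)^\beta,\qquad\sup_y|F(y|x)-F(y|\chi)|\le ALd(x,\chi)^\beta .$$

*Smoothing parameters.* Put $M_1=Ew_1$, $M_2=Ew_1^2$ and $s_m=\sqrt{M_2/m}\,/M_1$.

**(A5)** $h\to0$, $M_1>0$ and $0\le g=O(s_n)$.

*Uniform integrability,* which is automatic if $q>2$.

**(A6)** $\lim_{T\to\infty}\limsup_n\sup_{d(x,\chi)\le h}E(Y^21_{\{|Y|>T\}}\mid\mathcal X=x)=0$.

Local dependence is measured by

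$$\psi=\frac1{M_2}\Big\{M_1^2+\sup_{i\ne i'}E\big[w_iw_{i'}(1+|Y_i|)(1+|Y_{i'}|)\big]\Big\},\qquad \ell(m)=\min\{l\ge1:m\alpha(l)\le l\},$$

$$\Delta(m)=\sum_{l=1}^{\ell(m)}\min\big\{\psi,\ (\alpha(l)/M_2)^{1-2/q}\big\}.$$

The last power is read as $1$ if $q=2$. Finally, let

$$\bar s_m=s_m\sqrt{1+\Delta(m)},\qquad B_n=LE[w_1D_1^\beta]/M_1\le Lh^\beta.$$

**Theorem 3.1.** *Assume (A1)–(A5) and $\bar s_m\to0$, and let $\varepsilon>0$.*

*(i) There is a constant $C_0$, depending only on $A$ and $p$, such that outside negligible events*
$$|\widetilde\mu-\mu|\le(1+\varepsilon)B_n+C_0\bar s_m .$$
*Moreover, $\widetilde\nu-\nu=O_{a.co.}\big((B_n+\bar s_m)^{1/j}\big)$.*

*(ii) If in addition (A6) holds, $mM_2\to\infty$ and $\Delta(m)\to0$, then outside negligible events*
$$|\widetilde\mu-\mu|\le(1+\varepsilon)\Big\{B_n+\sigma\sqrt{\frac{2M_2\log n}{nM_1^2}}\Big\}.$$

To compare with FQ, let $\phi_\chi=P(D_1\le h)$. Their kernel is bounded below on its support, their mixing rate is $\alpha(l)=O(l^{-\kappa})$, and their joint small ball probabilities are $O(\phi_\chi^{2-1/(\kappa+1)})$. Read their cross-moment condition as a bound on $E[(1+|Y_i|)(1+|Y_{i'}|)\mid\mathcal X_i,\mathcal X_{i'}]$ for all $i\neq i'$. Then
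$$\Delta(m)\le\Delta(n)=O\big((n\phi_\chi^\kappa)^{1/(\kappa+1)}\big),$$
which tends to zero under their condition $\phi_\chi=O(n^{-1/(\kappa-1)})$.

Theorem 3.1 thus gives the rate $h^\beta+\sqrt{\log n/(n\phi_\chi)}$ for every $\kappa>1$, with no lower bound on $g$. FQ require $\kappa>(5+\sqrt{17})/2$. Their bound also contains $(\widehat\nu-\nu)^2$, which they control only at order $(\log n/(n\phi_\chi))^{1/j}$ plus bias. On the other hand, (A4) restricts the whole conditional tail, whereas their regularity assumptions concern a compact set of losses.

We now turn to optimality. Fix a law $\Pi$ on $\mathcal F$ with $\phi(h)=\Pi\{d(\cdot,\chi)\le h\}>0$ for all $h>0$. Fix also $j$, $N_\chi$ and $\sigma_0>0$, and take $A$ large enough in terms of $p$ and $\sigma_0$. For
$$\theta=(L,\beta,\kappa,a)\in(0,\infty)^2\times(1,\infty)\times[0,1],$$
let $\mathcal C_\theta$ be the class of stationary processes that have mixing coefficients at most $Al^{-\kappa}$, satisfy (A2)–(A4) with $q=2$, and obey, for all $h>0$ and $i\ne i'$,

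$$\frac{\phi(h)}A\le P(D_1\le h)\le A\phi(h),\qquad E\big[(1+|Y_i|)(1+|Y_{i'}|)1_{\{D_i\le h,\,D_{i'}\le h\}}\big]\le A\phi(h)^{1+a}.\tag{3}$$

The joint small ball condition of FQ corresponds to $a=\kappa/(\kappa+1)$. Define

$$v_n(h;\theta)^2=\frac{\log n}{n\phi(h)}+\Big(\frac{\log n}n\Big)^{\kappa/(\kappa+1)}\phi(h)^{a-1},$$

$$\Omega_n(\theta,\theta')=\inf_{h>0}\big\{Lh^\beta+L'h^{\beta'}+v_n(h;\theta)+v_n(h;\theta')\big\}.\tag{4}$$

A *profile* on a parameter set $\Theta$ is a family $u=(u_n(\theta))$ of positive numbers, eventually nonincreasing in $n$. It is *attained* if one sequence of estimators $\check\mu_n$ satisfies

$$\sum_n\ \sup_{P\in\mathcal C_\theta}P\big(|\check\mu_n-\mu|>u_n(\theta)\big)<\infty\qquad\text{for every }\theta\in\Theta.\tag{5}$$

The estimators may use $\Theta$, $u$ and the quantities fixed above, but not $\theta$. With $\inf\emptyset=\infty$, put

$$c^*(u)=\inf\{c>0:cu\text{ is attained}\},\qquad \rho(u)=\limsup_n\ \sup_{\theta,\theta'\in\Theta}\frac{\Omega_n(\theta,\theta')}{u_n(\theta)+u_n(\theta')} .$$

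The last part of the next theorem concerns the subclasses $\mathcal C^0_\theta\subset\mathcal C_\theta$ in which $P(D_1\le h)=\phi(h)$ for all $h$, $\sigma\le\sigma_0$, and (A2) also holds with $q=3$. For these, let $r_n=r_n(\theta,\theta')$ and $h_n=h_n(\theta,\theta')$ solve

$$n\int\big(r_n-Ld(x,\chi)^\beta-L'd(x,\chi)^{\beta'}\big)_+^2\,\Pi(dx)=8\sigma_0^2\log n,\qquad Lh_n^\beta+L'h_n^{\beta'}=r_n.\tag{6}$$

**Theorem 3.2.** *Let $u$ be a profile on a finite set $\Theta$.*

*(i) $c^*(u)<\infty$ if and only if $\rho(u)<\infty$.*

*(ii) Suppose that $a<1$ on $\Theta$ and that $\phi$ varies rapidly, that is, $\phi(ch)/\phi(h)\to0$ as $h\to0$ for each $c\in(0,1)$. Then $c^*(u)=\rho(u)$.*

*(iii) Replace $\mathcal C_\theta$ by $\mathcal C_\theta^0$ in (5). If $(n/\log n)^{1/(\kappa+1)}\phi(h_n(\theta,\theta'))^a\to0$ for all $\theta,\theta'\in\Theta$, then*
$$c^*(u)=\limsup_n\ \max_{\theta,\theta'\in\Theta}\frac{r_n(\theta,\theta')}{u_n(\theta)+u_n(\theta')}.$$

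*The "if" part of (i) and the inequality $c^*(u)\le\rho(u)$ in (ii) also hold for every compact $\Theta$.*

Taking $\Theta=\{\theta\}$ shows that
$$R_n(\theta)=\inf_{h>0}\{Lh^\beta+v_n(h;\theta)\}$$
is the minimax almost complete rate on $\mathcal C_\theta$. Under the conditions of (ii), its constant is exact as well.

**Corollary 3.3.** *Let $\Theta$ be compact. If $(L,\beta)$ is constant on $\Theta$, or if $(\kappa,a)$ is constant on $\Theta$, then a multiple of the profile $(R_n(\theta))$ is attained.*

Section 5.1 shows that this can fail when both pairs vary.

## 4 Asymptotic normality and limits of almost complete estimation

**Asymptotic normality.** FQ leave the limit law of $\widehat\mu$ as an open problem. Let
$$F_w=E[w_1F(\cdot|\mathcal X_1)]/M_1,\qquad\nu_w=\mathrm{VaR}(F_w),\qquad\mu_w=\mathrm{ES}(F_w).$$

**Proposition 4.1.** *Assume (A2)–(A6), $nM_2\to\infty$ and $\Delta(n)\to0$. Then $|\mu_w-\mu|\le(1+o(1))B_n$, and $(\widehat\mu-\mu_w)/(\sigma s_n)$ converges in law to $\mathcal N(0,1)$.*

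**The need to modify the estimator.** The proof of Theorem 3.2 in FQ applies an inequality for bounded variables to unbounded ones, at their equation (70). That theorem does not hold as stated.

**Proposition 4.2.** *There is an i.i.d. model satisfying the hypotheses of Theorem 3.2 in FQ in which $\widehat\nu\to\nu$ almost completely, but $\sum_nP(\widehat\mu>\mu+1)=\infty$.*

**The need for summable mixing.** Summability is known to govern the complete convergence of bounded averages (Berbee, 1987). Here no choice of estimator avoids it.

**Proposition 4.3.** *Let $\alpha$ be convex and decreasing to $0$, with $\sum\alpha(l)=\infty$. There are two stationary processes with mixing coefficients at most $\alpha(l)$, satisfying (A2)–(A4), such that no estimator converges almost completely to $\mu$ under both. Their responses are bounded, and their covariates are i.i.d. and independent of the responses.*

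## 5 Illustrations

### 5.1 Polynomial small ball probabilities

Let $\phi(h)\sim c_0h^\tau$ with $c_0,\tau>0$. Balancing the terms of $R_n$ gives $R_n(\theta)\asymp(\log n/n)^{e(\theta)}$, where

$$e(\theta)=\min\Big\{\frac\beta{2\beta+\tau},\ \frac\kappa{\kappa+1}\cdot\frac\beta{2\beta+(1-a)\tau}\Big\}.$$

Take $\tau=1$, $\theta=(1,\frac12,2,1)$ and $\theta'=(1,1,2,0)$. The separate minimax exponents are $1/4$ and $2/9$. However, $\Omega_n(\theta,\theta')$ combines the smoothness of $\theta$ with the dependence of $\theta'$, and has exponent $1/6$. By Theorem 3.2(i), no estimator achieves an exponent above $1/6$ on both classes.

Next take two classes $\mathcal C^0_\theta,\mathcal C^0_{\theta'}$ with the same $(\kappa,a)$, with $\beta<\beta'$, and with $a\tau(\kappa+1)>2\beta'+\tau$. Part (iii) applies, and the exact minimax accuracies are $u_n(\theta)=r_n(\theta,\theta)/2$. For the pairs $(\theta,\theta)$ and $(\theta,\theta')$, the integral in (6) is equivalent to $4C(r_n/2)^{2+\tau/\beta}$ and $Cr_n^{2+\tau/\beta}$ respectively, with the same $C$. Since $u_n(\theta')=o(u_n(\theta))$, the exact price of adaptation is
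$$c^*(u)=4^{\beta/(2\beta+\tau)}.$$

### 5.2 Exponential small ball probabilities

Let $\log\phi(h)\sim-c_0h^{-\gamma}$ with $c_0,\gamma>0$, and let $a<1$. Brownian motion on $[0,1]$ in the supremum norm, at $\chi=0$, has $\gamma=2$ and $c_0=\pi^2/8$. Put
$$\lambda(\theta)=\max\{1,(1-a)(1+1/\kappa)\}.$$
At $h=(c_0z/\log n)^{1/\gamma}$, the quantity $v_n(h;\theta)$ is polynomially small if $z>\lambda(\theta)$ and polynomially large if $z<\lambda(\theta)$. Therefore

$$\Omega_n(\theta,\theta')\sim Lh^\beta+L'h^{\beta'}\quad\text{at}\quad h=\Big(\frac{c_0\max\{\lambda(\theta),\lambda(\theta')\}}{\log n}\Big)^{1/\gamma}.$$

The exact minimax accuracy is thus $L(c_0\lambda(\theta)/\log n)^{\beta/\gamma}$. Finitely many classes with a common $\lambda$ have $c^*(R)=1$, so adaptation is free even in the constant. Two classes with the same $(L,\beta)$ and with $\lambda<\lambda'$ have
$$c^*(R)=\frac{2}{1+(\lambda/\lambda')^{\beta/\gamma}}>1 .$$

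## 6 Conclusions

For finite families of the classes $\mathcal C_\theta$, the pairwise quantity (4) determines all attainable nonincreasing almost complete rates for the CES. Under the conditions of Theorem 3.2(ii), it also determines their constants. The lower bounds concern guarantees that are uniform over each class, and the estimators use $A$ and the order of the small ball function. Removing this prior knowledge, and calibrating (2) in finite samples, are not addressed here.

## A Details of proofs

We use five standard facts. The letter $C$ denotes a constant that may change from line to line.

1. If complex variables $\eta_1,\dots,\eta_r$ have modulus at most $1$ and depend on successive index intervals at distance at least $l$, then (Volkonskii and Rozanov, 1959)
$$\Big|E\prod\eta_i-\prod E\eta_i\Big|\le16(r-1)\alpha(l).\tag{7}$$

2. For variables depending on a past and a future at distance $l$, we have $|\mathrm{Cov}(\eta,\eta')|\le C\alpha(l)^{1-2/q}\|\eta\|_q\|\eta'\|_q$, with $C$ absolute (Davydov, 1968). For $q=2$ this is the Cauchy–Schwarz inequality.

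3. The subgradient inequality for (1) gives, for all $t$ and all $\delta\in[0,1]$,
$$0\le\int\xi_t\,dQ-\mathrm{ES}(Q)\le p^{-1}|t-\mathrm{VaR}(Q)|\,\big|Q(t,\infty)+\delta Q\{t\}-p\big|.\tag{8}$$

4. Let $\mathcal O_n=\int\min(dP,dP')$ be the overlap of the laws of $n$ observations. It is nonincreasing in $n$. If the targets satisfy $|\mu-\mu'|>z+z'$, then every estimator obeys
$$P(|\check\mu_n-\mu|>z)+P'(|\check\mu_n-\mu'|>z')\ge\mathcal O_n.\tag{9}$$

5. If the future of a process coincides, outside an event of probability $\delta$, with a variable independent of the past, then the corresponding mixing coefficient is at most $2\delta$.

### Proof of Theorem 3.1 and Proposition 4.1

We need three lemmas. The first controls kernel sums, the second linearizes the ES, and the third turns block limits into almost complete bounds. In the first two, $I$ is any sequence of index intervals of length $m\le n$ with $m\to\infty$. By choosing a worst block for each $n$, their conclusions hold uniformly over the blocks.

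**Lemma 1.** *Assume (A2) and (A5). Let $Z_i=w_if_n(Y_i)$ with $|f_n(y)|\le C_f(1+|y|)$, and let $S=\sum_I(Z_i-EZ_i)$.*

*(i) For large $n$ and all $x>0$, $P(|S|>x\,mM_1\bar s_m)\le C/x$, where $C$ depends only on $A$ and $C_f$.*

*(ii) Suppose also that (A6) holds, $\Delta(m)\to0$, $mM_2\to\infty$, $EZ_1=0$ and $\liminf EZ_1^2/M_2>0$. Then $S/\sqrt{mEZ_1^2}$ converges in law to $\mathcal N(0,1)$.*

**Lemma 2.** *Assume (A2)–(A5) and $\bar s_m\to0$, and let $Z_i=w_i(\xi_{\nu_w}(Y_i)-\mu_w)$. Then*
$$|\mu_w-\mu|\le(1+o(1))B_n,\qquad\widehat\nu_I-\nu=O_P\big((B_n+\bar s_m)^{1/j}\big),$$
$$\widehat\mu_I-\mu_w=\frac1{mM_1}\sum_IZ_i+o_P(\bar s_m).$$
*If also (A6) holds, $mM_2\to\infty$ and $\Delta(m)\to0$, then $(\widehat\mu_I-\mu_w)/(\sigma s_m)$ converges in law to $\mathcal N(0,1)$.*

**Lemma 3.** *Assume (A1). Let $U_b$ be a function of block $b$, bounded uniformly in $n$ and $b$. If $\limsup_n\max_b\log Ee^{U_b}\le\Lambda$, then for each $\varepsilon>0$ the events $\{k^{-1}\sum_bU_b>1+\Lambda+\varepsilon\}$ are negligible.*

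Proposition 4.1 is Lemma 2 with $m=n$. For the theorem, note that (2) is equivariant under increasing affine maps. We may therefore work with standardized block estimates $\zeta_b$, with median $\bar\zeta$, median deviation $\widehat s$ and aggregate $\widetilde\zeta$. The bias is bounded in Lemma 2. The pathwise bounds below hold outside negligible events.

*Part (i).* Let $\zeta_b=(\widehat\mu_b-\mu_w)/\bar s_m$. Lemmas 1 and 2 give $\limsup_n\max_bP(|\zeta_b|>x)\le C/x$, with $C=C(A,p)$. Apply Lemma 3 to $U_b=\lambda1_{\{|\zeta_b|>x\}}$, with $x=Ce^\lambda$ and $\Lambda=\log2$. At most a fraction $2/\lambda$ of the blocks then have $|\zeta_b|>x$.

With $\lambda=5$ we obtain $|\bar\zeta|\le x$ and $\widehat s\le2x$. By Cauchy–Schwarz, $|\widetilde\zeta-\bar\zeta|\le10^{5/2}\widehat s$, which proves the CES bound. The same median argument, applied to the tight variables $(\widehat\nu_b-\nu)/(B_n+\bar s_m)^{1/j}$, proves the CVaR bound.

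*Part (ii).* Now $\zeta_b=(\widehat\mu_b-\mu_w)/(\sigma s_m)$ is asymptotically standard normal, uniformly in $b$. Fix $\eta\in(0,0.1)$, take $x$ large, and let $G=\{b:|\zeta_b|\le x\}$. Lemma 3 gives four bounds:

- $|G|\ge(1-\eta)k$, as in part (i).
- $|k^{-1}\sum_G\zeta_b|\le\sqrt2+\eta$. Take $U_b=\pm\sqrt2\,\zeta_b1_{\{b\in G\}}$, for which $\Lambda\to1$ as $x\to\infty$.
- $k^{-1}\sum_G\zeta_b^2\le5.5$. Take $U_b=\zeta_b^21_{\{b\in G\}}/4$, with $\Lambda=\frac12\log2$.
- Each interval $J=[0.02i,0.02(i+3)]$, with $i$ an integer and $|i|\le200$, contains fewer than $k/2$ of the $\zeta_b$. Take $U_b=4\cdot1_J(\zeta_b)$, with $\Lambda=\log(1+0.024e^4)<0.9$.

At least $0.4k$ indices of $G$ have $|\zeta_b|\ge|\bar\zeta|$. Hence $|\bar\zeta|\le3.71$ and $k^{-1}\sum_G(\zeta_b-\bar\zeta)^2\le6.1^2$. The same counting argument gives $\widehat s\le10$, and the fourth bound gives $\widehat s>0.02$.

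Since $6.1^2<10^5(0.02)^2$, the set $G$ satisfies the constraint defining $\mathcal K$. As $\mathcal K$ has maximal cardinality among such sets, $|\mathcal K|\ge|G|$. Both $\mathcal K\setminus G$ and $G\setminus\mathcal K$ therefore have at most $\eta k$ elements. Cauchy–Schwarz on these two sets yields
$$|\widetilde\zeta|\le\Big|\frac1k\sum_G\zeta_b\Big|+\eta|\bar\zeta|+2\sqrt{10^7\eta}\le\sqrt2+5\eta+2\sqrt{10^7\eta}.$$
It remains to take $\eta$ small and to use $m\sim n/\log n$. ∎

**Proof of Lemma 1.** Write $\ell=\ell(m)$, $\Delta=\Delta(m)$ and
$$x_i=t(Z_i-EZ_i)\big/\sqrt{mM_2(1+\Delta)}.$$
Within a run of consecutive indices, numbered from $1$, put $S_i=x_1+\dots+x_i$. Telescoping gives, with the bilinear covariance,
$$Ee^{\mathrm iS_i}-Ee^{\mathrm iS_{i-1}}Ee^{\mathrm ix_i}=\sum_{i'<i}\mathrm{Cov}\big(e^{\mathrm iS_{i'-1}}(e^{\mathrm ix_{i'}}-1),\ e^{\mathrm ix_i}-1\big).$$
The two arguments are bounded in modulus by $|x_{i'}|$ and $|x_i|$. Also $E|Z_i|\le CM_1$ and $\|Z_i\|_q\le CM_2^{1/q}$. The definition of $\psi$ and Davydov's inequality thus bound each covariance by
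$$\frac{Ct^2}{m(1+\Delta)}\min\{\psi,(\alpha(i-i')/M_2)^{1-2/q}\}.$$
These minima are nonincreasing in the lag. For any integer $T\ge1$, their sum over the first $T\ell$ lags is therefore at most $T\Delta$.

Let $V\subset I$ be a union of at most $1+m/(T\ell)$ runs, each of length at most $T\ell$, at mutual distance at least $\ell$. Combining the preceding bound with (7) and $m\alpha(\ell)\le\ell$ gives
$$\Big|Ee^{\mathrm i\sum_Vx_i}-(Ee^{\mathrm ix_1})^{|V|}\Big|\le\frac{16}T+\frac{Ct^2T\Delta}{1+\Delta}.\tag{10}$$

(i) Cut $I$ into runs of length $T\ell$, the last possibly shorter. Let $V$ be the union of the odd runs, or of the even runs. We have $|1-(Ee^{\mathrm ix_1})^{|V|}|\le mEx_1^2/2\le Ct^2$. Since $mM_1\bar s_m=\sqrt{mM_2(1+\Delta)}$, the variable $W=\sum_V(Z_i-EZ_i)/(mM_1\bar s_m)$ satisfies
$$|1-Ee^{\mathrm itW}|\le16/T+CTt^2.$$
For $x\ge1$, the truncation inequality gives
$$P(|W|>x/2)\le\frac x4\int_{-4/x}^{4/x}|1-Ee^{\mathrm itW}|\,dt\le\frac{32}T+\frac{CT}{x^2}.$$
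Take $T=\lceil x\rceil$ and add the bounds for the two parities. The case $x<1$ is trivial.

(ii) Choose $T\to\infty$ with $T\Delta\to0$. Cut $I$ into alternating runs of lengths $T\ell$ and $\ell$, starting with a long one. The short runs contain at most $m/T$ indices.

For fixed $t'$, a bounded choice of $t$ makes $x_i=t'Z_i/\sqrt{mEZ_1^2}$. Lindeberg's condition follows from (A6) and $mM_2\to\infty$, so
$$Ee^{\mathrm ix_1}=1-t'^2/(2m)+o(1/m).$$
By (10), the characteristic function tends to $e^{-t'^2/2}$ for the union of the long runs, and to $1$ for the union of the short runs. ∎

**Proof of Lemma 2.** By (A2) and (A3), $F(\nu|\chi)=1-p$, and $|\nu|$ and $|\mu|$ are at most $C(A,p)$. Moreover, $\sigma$ is bounded away from zero, because $P(Y>\nu+p/(2A)\mid\mathcal X=\chi)\ge p/2$.

Assumption (A3) has the following consequence for small $\delta$. If a distribution function differs from $F(\cdot|\chi)$ by less than $\delta$ at the points $\nu\pm(A\delta)^{1/j}$, its VaR lies between these points. With (A4), this shows that $\nu_w-\nu\to0$, and that $\nu_p(x)-\nu\to0$ uniformly for $d(x,\chi)\le h$.

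*Bias.* By (1), $\mu_w\ge E[w_1\mu_p(\mathcal X_1)]/M_1\ge\mu-B_n$. By (8) and (A4),
$$\int\xi_\nu\,dF(\cdot|x)\le\mu_p(x)+o(1)Ld(x,\chi)^\beta$$
uniformly for $d(x,\chi)\le h$. Averaging gives $\mu_w\le\int\xi_\nu\,dF_w\le\mu+(1+o(1))B_n$. In particular, the $Z_i$ are centered and satisfy the envelope condition of Lemma 1 with $C_f=C(A,p)$.

*Quantile.* Let $\widehat F^0$ be $\widehat F_I$ with $g=0$. Lemma 1(i) gives $\sum_Iw_i/(mM_1)\to1$ in probability. For deterministic, uniformly bounded $f_n$, it also gives
$$\int f_n\,d(\widehat F^0-F_w)=O_P(\bar s_m).\tag{11}$$
Since $\sup|F_w-F(\cdot|\chi)|\le AB_n$, we obtain $\mathrm{VaR}(\widehat F^0)-\nu=O_P((B_n+\bar s_m)^{1/j})$. Smoothing moves this quantile by at most $g=O(\bar s_m)$.

*Linearization.* Choose $\delta\in[0,1]$ such that $F_w(\nu_w,\infty)+\delta F_w\{\nu_w\}=p$. Then (8) and (11) give
$$0\le\int\xi_{\nu_w}d\widehat F^0-\mathrm{ES}(\widehat F^0)=o_P(\bar s_m).$$
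By symmetry of $H$,
$$0\le\int(y+gz-t)_+\,dH(z)-(y-t)_+\le g1_{\{|y-t|\le g\}}.$$
Consequently,
$$\mathrm{ES}(\widehat F^0)\le\widehat\mu_I\le\int\xi_{\nu_w}d\widehat F^0+p^{-1}g\,\widehat F^0[\nu_w-g,\nu_w+g].$$
The last term is $o_P(\bar s_m)$, by (A3), (A4) and (11). Since $\int\xi_{\nu_w}d\widehat F^0-\mu_w=\sum_IZ_i/\sum_Iw_i$, the expansion follows.

*Variance.* The mixture $E[w_1^2F(\cdot|\mathcal X_1)]/M_2$ is within $ALh^\beta$ of $F(\cdot|\chi)$ in supremum norm. Integration by parts and (A6) show that the integrals of $(\xi_\nu-\mu)^2$ under these two laws differ by $o(1)$. Also $\xi_{\nu_w}-\mu_w-(\xi_\nu-\mu)\to0$ uniformly. Hence $EZ_1^2/M_2-\sigma^2\to0$, and Lemma 1(ii) applies. ∎

**Proof of Lemma 3.** Subtract $\Lambda+\varepsilon/2$ from each $U_b$ and rename $\varepsilon$. We may then assume $|U_b|\le M$ and $Ee^{U_b}\le1$, and must bound $P(\sum U_b>(1+\varepsilon)k)$.

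Fix an integer $R>\max\{2,2M,4(M+1)/\varepsilon\}$. Form $R$ successive groups of $\lfloor k/R\rfloor$ blocks, and remove the last $\lceil k/R^2\rceil$ blocks of each group. At most $k/R+2R$ blocks are left unused. For large $n$, the groups are at distance at least $n/(2R^2)$.

Let $W_r$ be the sum of the $U_b$ over group $r$. Since $\alpha(l)=O(1/l)$ and $M/R<1/2$, inequality (7) gives, for large $n$,
$$Ee^{W_r}\le1+16k\,\alpha(\lceil\sqrt n\rceil)\,e^{Mk/R}\le2 .$$
Thus $P(W_r\ge z)\le2e^{-z}$ for all real $z$.

Round each $W_r$ down to a multiple $z_r$ of $k/R^2$. There are at most $(2MR+2)^R$ possible vectors $(z_r)$. On the event of interest,
$$\sum z_r\ge(1+\varepsilon)k-M(k/R+2R)-k/R\ge(1+\varepsilon/2)k$$
for large $n$. For each such vector, (7) applied to indicators gives
$$P(W_r\ge z_r\text{ for all }r)\le2^Rn^{-1-\varepsilon/2}+16R\,\alpha(\lfloor n/(2R^2)\rfloor).$$
A union bound over this bounded number of vectors completes the proof. ∎

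### Proof of Theorem 3.2

For a pair $\theta,\theta'$, write
$$\omega(h)=Lh^\beta,\quad\omega'(h)=L'h^{\beta'},\quad\bar\omega=\omega+\omega',\quad\bar v_n=v_n(\cdot;\theta)+v_n(\cdot;\theta').$$
Let $\bar a$ and $\bar\beta$ be the largest values of $a$ and $\beta$ on $\Theta$. For $h\le h'$,
$$\bar v_n(h')\le\{\phi(h)/\phi(h')\}^{(1-\bar a)/2}\,\bar v_n(h).\tag{12}$$

*Upper bounds in (i) and (ii).* Let $\Theta$ be compact and $\varepsilon\in(0,1)$. Uniformly over pairs, $\Omega_n\to0$ and $\Omega_n\ge n^{-1/2}$. For large $n$ we can therefore choose $h^0\ge n^{-C}$, symmetric in the pair, such that
$$\bar\omega(h^0)+\bar v_n(h^0)\le(1+\varepsilon)\Omega_n.$$
Let $h_{\theta\theta'}$ be the smallest integer power of $1+\varepsilon$ that is at least $(1+\varepsilon)h^0$. These bandwidths tend to zero uniformly and take $O(\log n)$ distinct values.

Let $\widetilde\mu_h$ be the estimator (2) with $K=1_{[0,1]}$ and $g=0$. On $\mathcal C_\theta$ we have $\psi\le2A^2\phi(h)^a$ and $\ell(m)\le2Am^{1/(\kappa+1)}$. Hence $C_0\bar s_m<C_1v_n(h;\theta)$ for some $C_1=C_1(A,p)$. Define the possibly empty interval
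$$J_\theta=\big\{y:\ |y-\widetilde\mu_h|<(1+\varepsilon)Lh^\beta+C_1v_n(h;\theta)\ \text{ for all }h=h_{\theta\theta'},\ \theta'\in\Theta\big\}.$$

Fix $\theta$. For each $n$, choose a process in $\mathcal C_\theta$ and one of these bandwidths for which the probability that $\mu$ violates the inequality is at least half its supremum. Theorem 3.1(i) applies to this sequence. Since $\kappa>1$, the supremum is $O(n^{-1-\delta})$ for some $\delta>0$. A union bound over the bandwidths gives
$$\sum_n\sup_{P\in\mathcal C_\theta}P(\mu\notin J_\theta)<\infty.\tag{13}$$

If $y\in J_\theta$ and $y'\in J_{\theta'}$, their common bandwidth gives
$$|y-y'|\le(1+\varepsilon)^{2+2\bar\beta}\Omega_n+C_1\bar v_n(h_{\theta\theta'}).$$
The last term is always at most $2C_1\Omega_n$. Under the conditions of (ii), it is $o(\Omega_n)$ uniformly over pairs, by (12). Thus, for large $n$,
$$|y-y'|\le c\,\{u_n(\theta)+u_n(\theta')\}\qquad\text{for all }\theta,\theta',\ y\in J_\theta,\ y'\in J_{\theta'}.\tag{14}$$
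In (i), this holds for some finite $c$ if $\rho(u)<\infty$. In (ii), it holds for any $c>\rho(u)$ once $\varepsilon$ is small.

Now set
$$\check\mu_n=\sup\{y-cu_n(\theta):\theta\in\Theta,\ y\in J_\theta\},\tag{15}$$
with the value $0$ if the supremum is not finite. The supremum is lower semicontinuous in the finitely many $\widetilde\mu_h$, so $\check\mu_n$ is measurable. If $\mu\in J_\theta$, then $\check\mu_n\ge\mu-cu_n(\theta)$ by definition, and $\check\mu_n\le\mu+cu_n(\theta)$ by (14). By (13), $cu$ is attained.

*Upper bound in (iii).* For each pair, take $r_n,h_n$ from (6), which both tend to zero. Put $r'=(1+\varepsilon)r_n$, take $g=0$, and use the weights
$$w_i=\{1-\bar\omega(D_i)/r'\}1_{\{D_i\le h_n\}}.$$
They are at least $\varepsilon/(1+\varepsilon)$ on the ball. Hence $\psi=O(\phi(h_n)^a)$ and $\Delta(m)\to0$ on $\mathcal C^0_\theta$. By (6), $r'^2M_2\ge8\sigma_0^2\log n/n$, so $mM_2\to\infty$.

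Theorem 3.1(ii), with $\sigma_0$ in place of $\sigma$, provides for each class of the pair an interval of known half-width around the same estimate. The two bias terms add up to
$$E[w_1\bar\omega(D_1)]/M_1=r'(1-M_2/M_1).$$
The two stochastic terms add up to
$$\sqrt{8\sigma_0^2M_2\log n/n}\,\big/M_1\le r'M_2/M_1.$$
The half-widths therefore sum to at most $(1+\varepsilon)^2r_n$.

Let $J_\theta$ be the intersection over $\theta'$ of the intervals for $\theta$. Then (13) holds on $\mathcal C_\theta^0$. For small $\varepsilon$, (14) holds for any $c$ above the limit superior in (iii). The estimator (15) again attains $cu$.

*Lower bounds.* These rest on the following lemma.

**Lemma 4.** *Fix $\theta,\theta'$ and $\varepsilon\in(0,1/4)$. Let $N$ range over an infinite set, let $0<t_N\to0$, and define $h$ by $\bar\omega(h)=t_N$. Suppose that either*

*(a) $t_N\le r_N(\theta,\theta')$, or*

*(b) $t_N=o(\bar v_N(h))$.*

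*Then, for infinitely many of these $N$, there are $P\in\mathcal C_\theta$ and $P'\in\mathcal C_{\theta'}$ with*
$$|\mu-\mu'|\ge(1-4\varepsilon)t_N,\qquad\mathcal O_{\lfloor(1+\varepsilon)N\rfloor}\ge N^{-1+\varepsilon}.$$
*In case (a), they can be taken in $\mathcal C^0_\theta$ and $\mathcal C^0_{\theta'}$.*

Put $U_N=u_N(\theta)+u_N(\theta')$, and suppose that $cU_N<(1-4\varepsilon)t_N$ for the large $N$ in the lemma. By (9) and the monotonicity of $u$, the terms $N\le n\le(1+\varepsilon)N$ of the two series (5) for $cu$ add up to at least $\varepsilon N^\varepsilon$. So $cu$ is not attained. It remains to choose the pair and $t_N$, using that $\Theta$ is finite.

(i) If $\rho(u)=\infty$, some pair has $U_N=o(\Omega_N)$ along a subsequence. Take $t_N=\sqrt{U_N\Omega_N}$. By (4), $\bar v_N(h)\ge\Omega_N-t_N$, so (b) holds. Since $t_N/U_N\to\infty$, no multiple of $u$ is attained.

(ii) If $c<\rho(u)$, then for small $\varepsilon$ some pair has $cU_N<(1-6\varepsilon)\Omega_N$ along a subsequence. Take $t_N=(1-2\varepsilon)\Omega_N$. For a small fixed $\delta>0$, we have $\bar\omega((1+\delta)h)\le(1-\varepsilon)\Omega_N$. Hence $\bar v_N((1+\delta)h)\ge\varepsilon\Omega_N$. Rapid variation and (12) now give (b).

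(iii) If $c$ is below the stated limit superior, then for small $\varepsilon$ some pair has $cU_N<(1-4\varepsilon)r_N$ along a subsequence. Take $t_N=r_N$ and use (a). ∎

**Proof of Lemma 4.** Write $t=t_N$, and take $N$ large throughout.

*Case (a).* Let $Q_0$ be uniform on an interval $[0,b]$, scaled so that its parameter $\sigma$ equals $\varsigma=(1-\varepsilon)\sigma_0$. Let $\nu_0,\mu_0$ be its VaR and ES, and put
$$\varphi=(\xi_{\nu_0}-\mu_0)/\varsigma^2,\qquad dQ_z=(1+z\varphi)\,dQ_0 .$$
The function $y\mapsto\int\xi_y\varphi\,dQ_0$ is continuous and equals $1$ at $\nu_0$. By (1), the ratio $\{\mathrm{ES}(Q_z)-\mathrm{ES}(Q_{z'})\}/(z-z')$ lies between the values of this function at $\mathrm{VaR}(Q_z)$ and $\mathrm{VaR}(Q_{z'})$. The ratio therefore belongs to $[1-\varepsilon,1+\varepsilon]$ for small $z,z'$.

Let $P$ and $P'$ be i.i.d. laws with $\mathcal X\sim\Pi$ and conditional laws $Q_{z(x)}$ and $Q_{z'(x)}$. Writing $D=d(x,\chi)$, we take
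$$z(x)=(1-3\varepsilon)\{\omega(h)-\omega(D)\}_+,\qquad z'(x)=-(1-3\varepsilon)\{\omega'(h)-\omega'(D)\}_+ .$$
The ratio bound gives the first condition in (A4), and also $|\mu-\mu'|\ge(1-4\varepsilon)t$. The second condition in (A4) follows from $\int|\varphi|\,dQ_0\le1/\varsigma$. The conditional densities tend uniformly to $1/b$ on $[0,b]$. For $A$ large in terms of $p$ and $\sigma_0$, the processes therefore belong to $\mathcal C_\theta^0$ and $\mathcal C^0_{\theta'}$.

Let $f=(t-\bar\omega(D))_+$, so that $z-z'=(1-3\varepsilon)f$ and $Ef^2\le8\sigma_0^2\log N/N$. Let $\eta,\eta'\ge1-\varepsilon$ be the densities of one observation with respect to $\Pi\otimes Q_0$. Their affinity $\mathcal A=\int\sqrt{\eta\eta'}$ satisfies
$$1-\mathcal A\le\frac{\int(\eta-\eta')^2}{8(1-\varepsilon)}\le\frac{(1-3\varepsilon)^2}{(1-\varepsilon)^3}\,\frac{\log N}N\le(1-3\varepsilon)\frac{\log N}N .$$

Let $E_*$ denote expectation under the density $\sqrt{\eta\eta'}/\mathcal A$ and its products. Put $\lambda=\log(\eta/\eta')$. Then $|\lambda|\le Cf$ and $E_*\sinh(\lambda/2)=0$. Hence
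$$E_*\lambda^2\le C\frac{\log N}N,\qquad|E_*\lambda|\le CE_*|\lambda|^3\le Ct\frac{\log N}N.$$
With $n=\lfloor(1+\varepsilon)N\rfloor$, it follows that $E_*|\sum_{i\le n}\lambda_i|=o(\log N)$. Jensen's inequality gives
$$\mathcal O_n=\mathcal A^n\,E_*e^{-|\sum\lambda_i|/2}\ge N^{-(1-3\varepsilon)(1+\varepsilon)-o(1)}\ge N^{-1+\varepsilon}.$$

*Case (b).* Write $\phi=\phi(h)$. Suppose first that $t^2=o(\log N/(N\phi))$ along a subsequence. Then $\int(t-\bar\omega)_+^2\,d\Pi\le t^2\phi$ shows that (a) applies. Otherwise, pass to a subsequence and exchange the classes if needed, so that
$$t^2=o\big((\log N/N)^{\kappa'/(\kappa'+1)}\phi^{a'-1}\big).\tag{16}$$

Place independent triggers at the integers, each with probability $\pi_0=\log N/(8N)$. Let $\ell=\lfloor(N/\log N)^{1/(\kappa'+1)}\rfloor$. Call time $i$ *active* if $(i-\ell,i]$ contains a trigger. This has probability $\pi_1\sim\pi_0\ell$, and (16) becomes
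$$t^2\phi^2/\pi_1=o(\phi^{1+a'}).\tag{17}$$

Put $M=\max\{1,2t\phi/\pi_1\}$. Let $G_e$ have mass $e$ at $1+M$ and be otherwise uniform on $[0,1]$. For $0\le e\le e'\le p$, both VaRs lie in $[0,1]$, and (1) gives
$$\mathrm{ES}(G_{e'})-\mathrm{ES}(G_e)\ge(e'-e)M/p.$$
By continuity, there are $0\le e_0\le e_1\le pt/M$ such that
$$\mathrm{ES}(G_{e_0})-\mathrm{ES}(G_0)=\omega(h),\qquad\mathrm{ES}(G_{e_1})-\mathrm{ES}(G_{e_0})=\omega'(h).$$
They also satisfy $e_0\le\omega(h)$ and $e_1-e_0\le\omega'(h)$.

Under $P$, the pairs are i.i.d. with $\mathcal X\sim\Pi$. The conditional law is $G_0$ on the ball $B=\{d(\cdot,\chi)\le h\}$ and $G_{e_0}$ outside it.

To construct $P'$, put
$$\pi_2=\frac{e_1\phi}{1-e_1+e_1\phi}\le\frac{2t\phi}M\le\pi_1 .$$
Start from a $P$-sequence independent of the triggers. At each active time, independently with probability $\pi_2/\pi_1$, replace the pair by a fresh covariate drawn from $\Pi(\cdot|B)$ and the response $1+M$. The result is stationary. Its conditional law is $G_{e_1}$ on $B$ and $G_{e_0}$ outside. Hence $\mu'-\mu=t$.

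We now check that $P\in\mathcal C_\theta$ and $P'\in\mathcal C_{\theta'}$.

- *Regularity.* Conditions (A3) and (A4) hold by construction, with $\omega$ under $P$ and $\omega'$ under $P'$.

- *Moments.* Condition (A2) holds because $e_1(1+M)^2\le4tM\to0$, by (17).

- *Small balls.* Under $P'$, they lie between $\phi(\cdot)/2$ and $2\phi(\cdot)$.

- *Joint moments.* Under $P$, the second bound in (3) follows from independence. Under $P'$, the pairs are independent given the triggers. For any radius $\delta>0$, the conditional mean of $(1+|Y_i|)1_{\{D_i\le\delta\}}$ given the triggers is at most
$$3\phi(\delta)+3M(\pi_2/\pi_1)\min\{1,\phi(\delta)/\phi\}\,1_{\{i\text{ active}\}}.$$
By Cauchy–Schwarz, (17) and $a'\le1$, the joint moment in (3) is at most
$$18\phi(\delta)^2+72\,\frac{t^2\phi^2}{\pi_1}\min\{1,\phi(\delta)/\phi\}^2\le19\,\phi(\delta)^{1+a'}.$$

- *Mixing.* Under $P'$, the coefficients vanish for $l\ge\ell$. For $l<\ell$, erasing the past triggers changes the future with probability at most $\pi_0\ell$. The coefficient is thus at most $2\pi_0\ell\le\ell^{-\kappa'}\le l^{-\kappa'}$.

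Finally, the two samples of size $2N$ coincide when none of their times is active. Hence $\mathcal O_{2N}\ge(1-\pi_0)^{3N}\ge N^{-1/2}$, which is more than required. ∎

### Remaining proofs

**Proof of Corollary 3.3.** For a pair $\theta,\theta'$, combine the smoothness parameters of either one with the dependence parameters of either one. Let $\bar R$ be the largest of the four resulting values of $R_n$. Define $h_1,h_2$ by $\omega(h_1)=\omega'(h_2)=2\bar R$. By monotonicity, both functions $v_n$ are at most $2\bar R$ at both points. Evaluating (4) at $\min(h_1,h_2)$ gives $\Omega_n\le8\bar R$.

Under either hypothesis of the corollary, $\bar R=\max\{R_n(\theta),R_n(\theta')\}$. Hence $\rho(R)\le8$, and Theorem 3.2 applies. ∎

**Proof of Proposition 4.2.** Take $\mathcal X$ uniform on $[0,1]$, $\chi=0$, the uniform kernel $K$, a smooth $H$, $h=n^{-1/2}$ and $g=n^{-1/4}$. Let $Y$ be independent of $\mathcal X$, with a smooth, strictly increasing distribution function $F$. Choose $F(y)=1-p+y^3$ near $0$, $1-F(y)=y^{-3}$ for large $y$, and an exponential left tail. The hypotheses of FQ hold with $j=3$ and $\kappa=20$, and $\nu=0$.

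Let $N_h$ be the number of covariates in $[0,h]$. For each $\delta>0$, binomial bounds give $\sqrt n/2\le N_h\le2\sqrt n$ and $|\widehat\nu|\le\delta$, outside an event of probability $O(e^{-c\sqrt n})$.

Let $Y^*$ be the largest of the corresponding responses. For each fixed $T$, $P(Y^*>T\sqrt n)\ge c_T/n$ for large $n$. By (1) and Jensen's inequality,
$$\widehat\mu\ge\widehat\nu+(Y^*-\widehat\nu)/(pN_h).$$
Taking $T$ large gives $P(\widehat\mu>\mu+1)\ge c_T/(2n)$ for large $n$. ∎

**Proof of Proposition 4.3.** Let $(T_t)_{t\in\mathbb Z}$ be i.i.d. positive integers with
$$P(T_t>l)=c\{\alpha(l)-\alpha(l+1)\},\qquad l\ge1,$$
where $0<c\le1/2$ and $c\alpha(1)\le1/2$. Convexity makes this a valid tail. Give each interval $[t,t+T_t)$ an independent Bernoulli label.

Almost surely, each time $i$ is covered by at least one interval and by finitely many. Let $J_i$ be the label of the earliest one. Draw $Y_i$ uniformly on $[0,1+J_i]$, independently given the intervals and labels. Add independent i.i.d. covariates.

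The two processes use label probabilities $1/3$ and $2/3$. They satisfy (A2)–(A4), and their ES values differ by (1). Some interval starting at $t\le0$ covers time $l$ with probability at most $c\alpha(l)$. The mixing coefficients are therefore at most $2c\alpha(l)\le\alpha(l)$.

For $t\le0$, consider the event that $T_t>n-t$ and no earlier interval covers time $1$. These events are disjoint. Each has probability at least $c'P(T_t>n-t)$, where $c'=\prod_{l\ge1}P(T_0\le l)>0$. Their union has probability at least $cc'\alpha(n)$, and on it a single label governs $Y_1,\dots,Y_n$. Hence $\mathcal O_n\ge\frac23cc'\alpha(n)$, and (9) gives the result. ∎
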